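# Coordinate Descent Attains the Polynomial-Time Threshold for Learning High-Dimensional Gaussian Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many samples are needed before the $\ell_0$-penalized likelihood of a Gaussian Bayesian network can be nearly optimized in polynomial time. Coordinate descent is known to be asymptotically optimal for this problem, but the guarantee requires the sample size $n$ to exceed the square of the number of nodes $m$. We determine the threshold for well-conditioned networks of degree $d$. When $n\asymp d^{\alpha}\log m$, every coordinate-wise minimum is within $Ce^{-c\alpha}$ per node of the global optimum, and equally close to the true distribution in Kullback–Leibler divergence. The result needs no faithfulness, beta-min or equal-variance condition. Conversely, for large $d$, no polynomial-time algorithm achieves a gap of $e^{-c'\alpha}$ per node unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Thus $d^{\omega(1)}\log m$ samples are necessary and sufficient for a vanishing gap per node in polynomial time, although the exact optimizer is already consistent with $\omega(d\log m)$ samples.

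## 1 Introduction

A Gaussian Bayesian network describes $m$ variables through a directed acyclic graph (DAG), with each variable a noisy linear function of its parents. In many applications the graph is unknown and there are far fewer observations than variables. A standard estimator minimizes the negative log-likelihood plus a multiple of the number of edges. Its global optimum has strong guarantees in high dimensions (van de Geer and Bühlmann, 2013; Aragam et al., 2019), but large problems are solved in practice by local search.

Guarantees for scalable methods mostly rest on one of two kinds of assumptions. The first is faithfulness, either with a quantitative margin or with an exact independence oracle (Kalisch and Bühlmann, 2007; Nandy et al., 2018; Franquesa Monés et al., 2026). The second is a condition on the noise variances that reveals the causal ordering (Chen et al., 2019; Shin et al., 2026). Results for continuous relaxations, such as that of Deng et al. (2026), concern global minimizers. On the negative side, structure learning is NP-hard for discrete distributions (Chickering et al., 2004; Bhattacharyya et al., 2025) and hard to approximate for arbitrary score tables (Harviainen et al., 2026). These results do not cover Gaussian data from a sparse network.

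Xu et al. (2024) obtained a guarantee that uses neither kind of assumption. They bound the optimality gap of coordinate descent by $O(d_{\max}m^2\sqrt{\log m/n})$, where $d_{\max}$ is the degree of the search space, provided $n/\log n\gtrsim m^2\log m$. They ask whether the sample size and the rate can be improved, whether the output is statistically consistent, and whether a good ordering of the variables reduces the gap.

**Contributions:** The objective is a sum over nodes, so we measure errors per node. Write $n\asymp d^\alpha\log m$, where $d$ is the degree of the true DAG.

1. Every coordinate-wise minimum has gap and divergence at most $Ce^{-c\alpha}$ per node (Theorem 4). For bounded $d$, the required sample size drops from $m^2\log m$ to any $n\gg\log m$.
2. No polynomial-time algorithm improves this rate beyond the constant in the exponent, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 9). In particular, no efficient choice of ordering does.
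3. Even given the exact covariance of a degree-$d$ network, it is hard to find a network of in-degree $d^\alpha$, for any fixed $\alpha$, whose divergence per node is below a constant depending only on $\alpha$.

The upper bound combines three known ideas: decay of inverses of sparse matrices (Demko et al., 1984), the analysis of sparse local solutions in regression (Zhang and Zhang, 2012), and a likelihood-ratio union bound (Barron and Cover, 1991). The lower bound uses a new construction, which encodes satisfiability in sparsely rotated Markov chains.

## 2 Problem Setup

Let $X=B^{\star\top}X+\epsilon$, where the support of $B^\star$ is a DAG $\mathcal G^\star$ on $m\ge2$ nodes and $\epsilon$ has independent centered Gaussian entries. Write $\Sigma^\star$ for the covariance of $X$ and $\Theta^\star$ for its inverse. Let $\hat\Sigma$ be the second-moment matrix of $n$ independent observations.

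**Assumption 1.** The eigenvalues of $\Sigma^\star$ lie in $[1/\kappa,\kappa]$ for a constant $\kappa>1$.

We use the parametrization of Xu et al. (2024). A *network* is a matrix $\Gamma$ with positive diagonal whose off-diagonal support $E(\Gamma)$ is acyclic. It represents the centered Gaussian law with precision $\Gamma\Gamma^\top$. Its score is
$$f(\Gamma)=\ell_n(\Gamma)+\lambda^2|E(\Gamma)|,\qquad \ell_n(\Gamma)=-2\sum_v\log\Gamma_{vv}+\operatorname{tr}(\Gamma^\top\hat\Sigma\Gamma).$$
Define $\ell_\infty$ in the same way with $\Sigma^\star$ in place of $\hat\Sigma$. Both losses depend only on $\Gamma\Gamma^\top$, and we write $\ell_n^\star,\ell_\infty^\star$ for their values at $\Theta^\star$. The Kullback–Leibler divergence from the true law to that of $\Gamma$ is $\mathrm{KL}(\Gamma)=(\ell_\infty(\Gamma)-\ell_\infty^\star)/2$.

Throughout,
$$K=4\kappa,\qquad L=\log(mn),\qquad \lambda^2=C_0L/n,\qquad s=\lfloor n/(128L)\rfloor .$$
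The constant $C_0$ is sufficiently large in terms of $\kappa$, and we assume $\lambda^2\le1/\kappa$. It follows that $s\ge C_0/(256\lambda^2)$. The letters $C,c$ denote positive constants depending only on $\kappa$.

When $n<m$, the score is unbounded below. Like van de Geer and Bühlmann (2013), we therefore cap the number of parents. Let $\mathcal D$ be the set of networks with at most $s$ nonzero entries per column, and let
$$\hat\Gamma^{\rm opt}\in\arg\min_{\Gamma\in\mathcal D}f(\Gamma).\tag{1}$$
The cap is inactive when $s\ge m$.

For each ordering $\pi$ of the nodes, there is a unique network $\Gamma^\pi$ with topological order $\pi$ and $\Gamma^\pi\Gamma^{\pi\top}=\Theta^\star$. Its $v$th column $\gamma^\pi$ gives the standardized residual of $X_v$ on its predecessors. Hence $(\Sigma^\star\gamma^\pi)_u=0$ for $u$ before $v$, and $(\Sigma^\star\gamma^\pi)_v=1/\gamma^\pi_v$. Also $\|\gamma^\pi\|^2\le\kappa$ and $\gamma_v^\pi\ge\kappa^{-1/2}$.

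For any network $\Gamma$ with topological order $\pi$, expanding the quadratic term around $\Gamma^\pi$ gives
$$2\,\mathrm{KL}(\Gamma)=\|\Sigma^{\star1/2}(\Gamma-\Gamma^\pi)\|_F^2+2\sum_v(r_v-1-\log r_v)\ \ge\ \|\Gamma-\Gamma^\pi\|_F^2/\kappa,\tag{2}$$
where $r_v=\Gamma_{vv}/\Gamma^\pi_{vv}$.

Finally, let $\Pi_U$ be the coordinate projection onto a set $U$, and let $\Theta_U$ be the precision matrix of $X_U$, padded with zeros. If $U$ is an initial segment of $\pi$, then
$$\Theta_U=\Gamma^\pi\Pi_U\Gamma^{\pi\top}.\tag{3}$$

## 3 A Coordinate Descent Algorithm for High Dimensions

**Definition 1** (Coordinate-wise minimum). A network is an *$\eta$-coordinate-wise minimum* if no change to a single entry yields a network whose score is lower by more than $\eta$. When $\eta=0$, we call it a *coordinate-wise minimum*.

Algorithm 1 is the cyclic scheme of Xu et al. (2024), with a tolerance in place of their spacer steps. Each update has a closed form, which they derive.

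> **Algorithm 1.** *Input:* $\hat\Sigma$, $\lambda$, any order of the entries, and $\eta=\lambda^2/(64K^4)$.
> 1. Set $\Gamma=I$.
> 2. Visit the entries in order. Minimize $f$ over the current entry subject to acyclicity, and keep the change if it lowers $f$ by more than $\eta$.
> 3. Repeat step 2 until a full sweep changes nothing.

**Remark.** We do not confine the search to the moral graph, because doing so can create bad coordinate-wise minima. For the chain $1\to2\to3$ and large $n$, no update within the moral graph improves the fitted collider $1\to2\leftarrow3$. Its gap tends to $-\log(1-\operatorname{corr}(X_1,X_3)^2)>0$.

## 4 Convergence and Optimality Guarantees

All results in this section hold under Assumption 1, on the event of the following lemma. The lemma does not use sparsity of $\mathcal G^\star$, and is proved in Appendix A.

**Lemma 2.** With probability at least $1-3/n$:

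1. For every set $A$ with $|A|\le2s$, the eigenvalues of $\hat\Sigma_{AA}$ lie in $[1/K,K]$, and $\|\hat\Sigma_{AA}-\Sigma^\star_{AA}\|\le10\kappa\lambda\sqrt{|A|/C_0}$.
2. $|\ell_n^\star-\ell_\infty^\star|\le m\lambda$.
3. Every $\Gamma\in\mathcal D$ satisfies $\ell_n(\Gamma)\ge\ell_n^\star-\lambda^2(m+|E(\Gamma)|)/2$.

### 4.1 Convergence

Algorithm 1 never reaches the cap in (1), even when $\hat\Sigma$ is singular.

**Theorem 3.** The iterates of Algorithm 1 lie in $\mathcal D$ and have diagonal entries at least $e^{-K/2}$. The algorithm stops at an $\eta$-coordinate-wise minimum after at most $1+2Km/\eta=O(mn)$ sweeps.

*Proof.* Write $f=\sum_vf_v$, where $f_v$ depends on the $v$th column $\gamma$, whose support is $S$. Each update lowers one $f_v$, and initially $f_v=\hat\Sigma_{vv}\le K$. Since $f_v\ge-2\log\gamma_v$, the diagonal bound follows.

Whenever $|S|\le s+1$, Lemma 2(1) gives
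$$K\ge f_v\ge-2\log\gamma_v+\gamma_v^2/K+\lambda^2(|S|-1)\ge1-\log K+\lambda^2(|S|-1).$$
This forces $|S|\le1+2K/\lambda^2\le s$. Supports grow by one entry at a time, so the iterates remain in $\mathcal D$. Each $f_v$ can fall by at most $2K$, which bounds the number of accepted updates by $2Km/\eta$. ∎

### 4.2 Optimality guarantees

For an integer $d\ge2$, define $\alpha$ by $\lambda^2=d^{-\alpha}$, that is, $n=C_0d^\alpha\log(mn)$.

**Theorem 4.** Let $\hat\Gamma$ be the output of Algorithm 1, or any coordinate-wise minimum in $\mathcal D$.

1. If every node of $\mathcal G^\star$ has at most $d$ neighbors, then
$$f(\hat\Gamma)-f(\hat\Gamma^{\rm opt})\le Ce^{-c\alpha}m,\qquad \mathrm{KL}(\hat\Gamma)\le Ce^{-c\alpha}m.$$
2. If only the in-degrees are at most $d$, the same bounds hold with $\sqrt\alpha$ in place of $\alpha$.

In both cases, the gap and the divergence are $o(m)$ as soon as $n=d^{\omega(1)}\log m$.

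A wrong ordering can make $\Gamma^\pi$ completely dense. The proof shows that $\Gamma^\pi$ is nevertheless always close to a sparse matrix, and that coordinate descent finds such a matrix. We measure closeness by
$$\psi=\max_\pi\frac1m\sum_{u,v}\min\{(\Gamma^\pi_{uv})^2,\lambda^2\},\qquad \lambda^2\le\psi\le\kappa .$$

**Lemma 5.** Let $D,k\ge0$ be integers. Suppose at most $b$ rows of $\Theta^\star$ have more than $D$ nonzero off-diagonal entries. With $\rho=1-\kappa^{-2}$,
$$\psi\le2\lambda^2(D+1)^{k+1}+2\kappa^7\rho^{2k}+4\kappa^3b/m .$$

*Proof.* Suppose first that $b=0$. Let $U$ be the initial segment ending at $v$, and let $H$ be its complement. By (3), $\gamma^\pi=\Theta_Ue_v/\gamma^\pi_v$. On $U\times U$,
$$\Theta_U=\Theta^\star_{UU}-\kappa^{-1}\sum_{j\ge0}\Theta^\star_{UH}(I-\Theta^\star_{HH}/\kappa)^j\,\Theta^\star_{HU}.$$
The terms with $j\ge k$ have total norm at most $\kappa^3\rho^k$. Column $v$ of the remaining terms is supported within distance $k+1$ of $v$ in the graph of $\Theta^\star$. Therefore
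$$\sum_u\min\{(\gamma_u^\pi)^2,\lambda^2\}\le\lambda^2(D+1)^{k+1}+\kappa^7\rho^{2k}.$$

In general, replace the exceptional rows and columns of $\Theta^\star$ by those of the identity. The resulting matrix $\Theta'$ has spectrum in $[1/\kappa,\kappa]$, so the bound above applies to its factor $\Gamma'$ in the order $\pi$.

The eigenvalues $a_i$ of $\Theta'\Sigma^\star$ lie in $[\kappa^{-2},\kappa^2]$, and at most $2b$ of them differ from $1$. Hence $2\mathrm{KL}(\Gamma')=\sum_i(a_i-1-\log a_i)\le2b\kappa^2$. By (2), $\|\Gamma'-\Gamma^\pi\|_F^2\le2b\kappa^3$. The claim follows from $\min\{(x+y)^2,\lambda^2\}\le2\min\{x^2,\lambda^2\}+2y^2$. ∎

For the next two lemmas, let $\pi$ be a topological order of $\hat\Gamma$. Let $\gamma$ be its $v$th column, with support $S$, and put $g=\hat\Sigma\gamma-e_v/\gamma_v$.

**Lemma 6.** We have $\gamma_v\ge e^{-K/2}$, and $|g_u|\le C\lambda$ whenever $u=v$ or $u$ precedes $v$. For $u\in S\setminus\{v\}$,
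$$\gamma_u^2\ge\lambda^2/(4K),\qquad |g_u|\le|\gamma_u|/(4K).$$

*Proof.* For $u\neq v$, adding $x$ to $\gamma_u$ changes $\ell_n$ by $2xg_u+x^2\hat\Sigma_{uu}$. The best such move gains at least $g_u^2/K$.

If $u$ precedes $v$, the move preserves acyclicity and adds at most $\lambda^2$ to the penalty. Thus $g_u^2\le K(\lambda^2+\eta)$. If $u\in S\setminus\{v\}$, it adds nothing, so $g_u^2\le K\eta$. Deleting such an entry gains at most $\eta$, so
$$\lambda^2-\eta\le2|g_u\gamma_u|+K\gamma_u^2\le\eta+2K\gamma_u^2 .$$
With the value of $\eta$, these inequalities prove the off-diagonal claims.

At an exact coordinate-wise minimum, $g$ vanishes on $S$. Then $\gamma^\top\hat\Sigma\gamma=1$ and $1/\gamma_v=(\hat\Sigma\gamma)_v\le\sqrt K$.

For the output of Algorithm 1, both $\gamma_v$ and its one-dimensional minimizer satisfy $f_v\le K$, so both are at least $e^{-K/2}$. Between them, the second derivative of $f_v$ is at most $2(e^K+K)$. Hence $g_v^2\le(e^K+K)\eta$. ∎

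**Lemma 7.** $\|\gamma-\gamma^\pi\|^2+\lambda^2|S|\le C\sum_u\min\{(\gamma^\pi_u)^2,\lambda^2\}$.

*Proof.* Let $T=\{u:|\gamma^\pi_u|\ge\lambda\}$. Then $v\in T$ and $|T|\le\kappa/\lambda^2\le s$. Let $\gamma^\circ$ be $\gamma^\pi$ restricted to $T$, and set
$$\xi=\|\gamma^\pi-\gamma^\circ\|,\qquad \Delta=\gamma-\gamma^\circ,\qquad g^\circ=\hat\Sigma\gamma^\circ-e_v/\gamma^\circ_v.$$
The sum in the statement equals $\lambda^2|T|+\xi^2$.

Since $\Delta=\gamma$ on $S\setminus T$, Lemma 6 yields
$$\lambda^2|S\cup T|\le\lambda^2|T|+4K\|\Delta\|^2,\qquad |\Delta^\top g|\le\frac{\|\Delta\|^2}{4K}+C\lambda\sqrt{|T|}\,\|\Delta\|.\tag{4}$$
On $v$ and its predecessors, $g^\circ=(\hat\Sigma-\Sigma^\star)\gamma^\circ+\Sigma^\star(\gamma^\circ-\gamma^\pi)$. Lemma 2(1) and (4) therefore give, for large $C_0$,
$$|\Delta^\top g^\circ|\le\Big(10\kappa^{3/2}\lambda\sqrt{|S\cup T|/C_0}+\kappa\xi\Big)\|\Delta\|\le\frac{\|\Delta\|^2}{4K}+C\big(\lambda\sqrt{|T|}+\xi\big)\|\Delta\|.$$
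On the other hand,
$$\Delta^\top(g-g^\circ)=\Delta^\top\hat\Sigma\Delta+\Delta_v^2/(\gamma_v\gamma_v^\circ)\ge\|\Delta\|^2/K.$$
Thus $\|\Delta\|\le C(\lambda\sqrt{|T|}+\xi)$. The triangle inequality and (4) finish the proof. ∎

*Proof of Theorem 4.* By Lemmas 6 and 7, the columns of $\hat\Gamma$ have bounded norm, and the ratios $r_v$ in (2) are bounded below. Summing Lemma 7 over the columns gives
$$\mathrm{KL}(\hat\Gamma)\le Cm\psi,\qquad \lambda^2(m+|E(\hat\Gamma)|)\le Cm\psi.$$
For any $\Gamma\in\mathcal D$ whose columns have norm at most $C$, Lemma 2(1) and Cauchy–Schwarz give
$$|\ell_n(\Gamma)-\ell_\infty(\Gamma)|\le C\lambda\sqrt{m(m+|E(\Gamma)|)}.\tag{5}$$
Hence $f(\hat\Gamma)\le\ell_\infty^\star+Cm\sqrt\psi$. By parts 2 and 3 of Lemma 2, $f(\hat\Gamma^{\rm opt})\ge\ell_\infty^\star-2m\lambda$. Consequently,
$$f(\hat\Gamma)-f(\hat\Gamma^{\rm opt})\le Cm\sqrt\psi.\tag{6}$$

It remains to bound $\psi$. Since $\psi\le\kappa$, we may assume that $\alpha$ is large. The graph of $\Theta^\star$ is contained in the moral graph of $\mathcal G^\star$.

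In case 1, moral degrees are at most $d^2$. Apply Lemma 5 with $b=0$, $D+1=d^3$ and $k+1=\lfloor\alpha/6\rfloor$. This gives $\psi\le Ce^{-c\alpha}$.

In case 2, the moral degrees sum to at most $md(d+1)$. Take $k+1=\lfloor\sqrt{\alpha/2}\rfloor$ and $D+1=d^{k+1}$, so that $b/m\le2d^{1-k}$. This gives $\psi\le Ce^{-c\sqrt\alpha}$. ∎

### 4.3 On the optimization landscape of problem (1)

Inequality (6) holds simultaneously for all coordinate-wise minima in $\mathcal D$. As $\psi\le m\lambda^2$, it gives a gap of $O(m^{3/2}\lambda)$ even for dense networks.

The global minimum needs fewer samples than Theorem 4 requires.

**Proposition 8.** If $\lambda^2\le\varepsilon\le1$ and $f(\hat\Gamma^{\rm opt})\le\ell_n^\star+\varepsilon m$, then $\mathrm{KL}(\hat\Gamma^{\rm opt})\le C\sqrt\varepsilon\,m$.

*Proof.* Lemma 2(3) gives $\lambda^2(m+|E(\hat\Gamma^{\rm opt})|)\le4\varepsilon m$. Each column is optimal under rescaling, so $\gamma^\top\hat\Sigma\gamma=1$ and $\|\gamma\|^2\le K$. Now apply (5) and Lemma 2(2). ∎

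For in-degree $d$ and $\alpha\ge1$, comparison with the true network allows $\varepsilon=\lambda^2d$. The global optimum thus has divergence $o(m)$ once $n\gg d\log(mn)$. The next section shows that polynomial-time algorithms cannot close the distance between this requirement and $d^{\omega(1)}\log m$.

## 5 The Difficulty of Selecting a Suitable Ordering

Let $\mathcal P(m,d,\kappa)$ be the class of models that satisfy Assumption 1 and in which each node has at most $d$ neighbors.

**Theorem 9.** Fix $\kappa\ge1.01$ and $C_0$. There is a constant $c_1$ with the following property. Fix any $\alpha\ge2$ and $d\ge e^{c_1\alpha}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm performs either task below with probability at least $2/3$, for all large $m$ and all models in $\mathcal P(m,d,\kappa)$.

1. Given $n$ samples, where $n$ is the largest integer with $n\le C_0d^\alpha\log(mn)$, find $\Gamma\in\mathcal D$ with $f(\Gamma)-f(\hat\Gamma^{\rm opt})\le e^{-c_1\alpha}m$.
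2. Given a rational $\Sigma^\star$ exactly, find a network with in-degree at most $d^\alpha$ and $\mathrm{KL}(\Gamma)\le e^{-c_1\alpha}m$.

Together with Theorem 4, this shows that the best gap per node attainable in polynomial time is $e^{-\Theta(\alpha)}$ in this range, and that coordinate descent attains it.

### 5.1 An ordering problem

We use the following form of the PCP theorem (Feige, 1998). Consider 3CNF formulas on $\nu$ variables in which each clause has three distinct variables and each variable occurs in exactly five clauses. There is $\delta>0$ such that it is NP-hard to distinguish satisfiable formulas from *bad* ones, for which every assignment falsifies at least a $\delta$ fraction of the clauses. We may assume that $\nu$ is large.

Put $J=\lceil7\alpha\rceil$ and $p=3J+1$. Take $J$ copies of the formula on disjoint variables. The *types* are the literals of these copies, together with auxiliary symbols $b_{x,1},\dots,b_{x,3J}$ for each variable $x$. We form two families of *chains*, each a sequence of $p+1$ types.

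- **Variable chains:** $(x,b_{x,1},\dots,b_{x,3J},\bar x)$, for every variable $x$.
- **Clause chains:** $(b,\text{literals of }F_1,\dots,\text{literals of }F_J,b)$, for every auxiliary type $b$ and every choice of one clause $F_j$ from each copy $j$.

Repeat the variable chains equally often, so that the two families have the same size. A set of types *violates* a chain if it contains both end types and none of the interior types.

**Lemma 10.**

1. If the formula is satisfiable, there is an order of the types with the following property. For each position in each chain, the nearest position of strictly earlier type on either side, if there is one, is at distance at most $5$. Moreover, each clause chain has an interior type that precedes its end type.
2. If the formula is bad, every order of the types has an initial segment that violates at least a fraction $\varepsilon_1=\delta(\delta/2)^J/(120J^2)$ of the chains.

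*Proof.* (1) Use one satisfying assignment in all copies. List the true literals first, copy by copy. Next list the auxiliary types, moving along each variable chain away from its true literal. List the false literals last. Variable chains are then traversed from one end. Clause chains have the stated properties because every clause contains a true literal.

(2) Call a variable *open* once one of its auxiliary types has appeared. Let $\mathcal T$ be the first initial segment with $\lceil\delta\nu/20\rceil$ open variables. If at least $\delta\nu/10$ non-open variables have both literals in $\mathcal T$, then at least a fraction $\delta/(10J)$ of the variable chains is violated.

Otherwise, at most $\delta\nu/6$ variables have both literals in $\mathcal T$. They occur in at most a $\delta/2$ fraction of the $5\nu/3$ clauses of any copy. Choose an assignment that makes every other literal of $\mathcal T$ true. In each copy, at least a $\delta/2$ fraction of the clauses is false and avoids those variables. Such clauses have no literal in $\mathcal T$.

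At least a fraction $\delta/(60J^2)$ of the auxiliary types lies in $\mathcal T$. Hence at least a fraction $2\varepsilon_1$ of the clause chains is violated. ∎

### 5.2 The Gaussian model

Let $q$ be the largest power of $4$ with $11q^7\le d$. Let $H$ be a $q\times q$ orthogonal Hadamard matrix, with entries $\pm q^{-1/2}$. Put
$$t=2^{-9},\qquad \varepsilon_2=\frac{2^{-16p}\,\varepsilon_1}{32(p+1)}=e^{-O(\alpha)}.$$
If $c_1$ is large enough, then $q\ge\max\{8/\varepsilon_2,C_0\}$ and $d\le q^8$. Let $N$ be a multiple of $q$ that is sufficiently large in terms of $p$ and $q$.

**Layers and links.** Give each chain layers $0,\dots,p$ of $N$ *sites* each. A site has the type of its position in the chain. Let $m$ be the total number of sites, which is polynomial in $\nu$.

For each chain and each $k\ge1$, split layers $k-1$ and $k$ independently and uniformly into ordered $q$-tuples, and pair the tuples. Each pair is a *link*. Let $O_k$ be the $N\times N$ orthogonal matrix that equals $H$ on each link and vanishes elsewhere. Its rows are indexed by layer $k-1$.

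Let $A$ be the symmetric matrix with blocks $tO_k$ and $tO_k^\top$ between consecutive layers. Then $\|A\|\le2t$. Let $Y$ be centered Gaussian with precision $Q=I-A$.

**Groups.** Independently of the links, partition the sites of each type uniformly into *groups* of size $q$. Let $W$ be the orthogonal matrix that applies $H$ within each group. The model is
$$X=WY,\qquad\Theta^\star=WQW^\top .$$
It is rational, satisfies Assumption 1 with $\kappa=1.01$, and has $\operatorname{tr}\Theta^\star=m$.

The links spread the dependence between the two ends of a chain over about $q^p$ entries per row. The groups prevent an ordering from treating different chains of the same type separately.

**Lemma 11.** If the formula is satisfiable, the model belongs to $\mathcal P(m,d,1.01)$.

*Proof.* Different chains are independent. Within a chain, let $Y_k$ denote layer $k$. The rotated layers $O_1\cdots O_kY_k$ form $N$ independent copies of a scalar Gaussian Markov chain.

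Given any set of other layers, $Y_k$ therefore has a conditional covariance proportional to $I$. Its conditional mean involves only the nearest given layer on each side, through a multiple of the product of the intervening matrices $O_j$ or their transposes.

Use the order of Lemma 10(1). These products then have at most $q^5$ nonzero entries per row and column. Two layers of one chain share a type only if they are the ends of a clause chain, and these are separated by an earlier layer. So $Y$ has a network $\Gamma_Y$ whose edges run from earlier to later types, with at most $10q^5$ neighbors per site.

Viewed in blocks indexed by groups, $W\Gamma_Y$ is block triangular. Multiply it on the right by a block-diagonal orthogonal matrix that makes each diagonal block triangular with positive diagonal. The result is a network for $\Theta^\star$. Each group is adjacent to at most $10q^6$ others, so the degree is at most $q+10q^7\le d$. ∎

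**Lemma 12.** If the formula is bad, the following holds with probability at least $0.98$. Every ordering of the coordinates of $X$ has an initial segment $U$ for which some matrix $Z$ satisfies
$$\|Z\|\le1,\qquad\max_{v,w}|Z_{vw}|\le q^{-p/2},\qquad\langle Z,W^\top\Theta_UW\rangle\ge\varepsilon_2m .$$

The proof is in Appendix B. The lemma says that some marginal precision matrix has a substantial part made up of tiny entries. A sparse network cannot reproduce such a part.

**Lemma 13.** On the event of Lemma 12, every network $\Gamma$ with at most $q^{p/2-2}$ nonzero entries per column has $\mathrm{KL}(\Gamma)\ge\varepsilon_2^2m/80$.

*Proof.* Let $\pi$ be a topological order of $\Gamma$, and take $U$ and $Z$ from Lemma 12. By (2), we may assume $\|\Gamma-\Gamma^\pi\|_F\le\sqrt m$. Since $\|\Gamma^\pi\|_F=\sqrt m$, we have $\|\Gamma\|_F\le2\sqrt m$.

Each column of $W^\top\Gamma$ has at most $q^{p/2-1}$ nonzero entries. Hence
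$$|\langle Z,W^\top\Gamma\Pi_U\Gamma^\top W\rangle|\le q^{-p/2}\sum_v\|W^\top\Gamma e_v\|_1^2\le4m/q\le\varepsilon_2m/2 .$$
By (3), the nuclear norm of $\Theta_U-\Gamma\Pi_U\Gamma^\top$ is at most $3\sqrt m\,\|\Gamma-\Gamma^\pi\|_F$. Pairing with $WZW^\top$ gives $\|\Gamma-\Gamma^\pi\|_F\ge\varepsilon_2\sqrt m/6$. Apply (2) with $\kappa=1.01$. ∎

*Proof of Theorem 9.* Build the model from the given formula. Since $p\ge21\alpha+1$, both $d^\alpha+1$ and $s$ are at most $q^{8\alpha+1}\le q^{p/2-2}$.

For task 2, run the algorithm, check the in-degree of its output, and compute the divergence. If the formula is satisfiable, Lemma 11 shows that the divergence is at most $e^{-c_1\alpha}m$ with probability at least $2/3$. If the formula is bad, then with probability at least $0.98$ every valid output has divergence at least $\varepsilon_2^2m/80$. For large $c_1$, this separates the two cases.

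For task 1, draw $n$ samples and run the algorithm. Note that $d^{-\alpha}\le\lambda^2\le2d^{-\alpha}$. Choose $\varepsilon_3=e^{-O(\alpha)}$ so that $C\sqrt{\varepsilon_3}<\varepsilon_2^2/80$, with $C$ from Proposition 8. For large $c_1$, we have $\lambda^2d+e^{-c_1\alpha}\le\varepsilon_3/2$.

If the formula is satisfiable, the true network lies in $\mathcal D$. With probability at least $2/3$, the output then lies in $\mathcal D$ and has score at most $\ell_n^\star+\varepsilon_3m/2$.

If the formula is bad, Lemma 13 and Proposition 8 show that every member of $\mathcal D$ has score above $\ell_n^\star+\varepsilon_3m$, with probability at least $0.98-3/n$. The reduction knows $\Theta^\star$ and can compute $\ell_n^\star$, so it separates the two cases. Polynomially many bits of precision suffice for the sampling and the comparisons. ∎

**Remark.** Task 1 remains hard for faithful models when $\kappa\ge1.01$. Faithful parameters are dense for a given DAG (Spirtes et al., 2000), and the success probability is continuous in the parameters. The hard instances also have all noise variances within one percent of $1$.

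## 6 Discussion

For sparse, well-conditioned Gaussian networks, coordinate descent is asymptotically optimal and consistent per node with $d^{\omega(1)}\log m$ samples. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient method achieves a vanishing gap per node in (1) with $d^{O(1)}\log m$ samples.

Our guarantees concern the score and the distribution, and do not imply recovery of the Markov equivalence class. The lower bound applies to methods that return a sparse network, so it does not restrict estimators of the precision matrix such as the graphical lasso. It remains open to match the constants in the two exponents, and to extend the lower bound from $\alpha=O(\log d)$ to all $\alpha$ for fixed $d$.

## Appendix A. Proof of Lemma 2

We show that each part fails with probability at most $1/n$.

**Part 1.** With probability at least $1-2e^{-x^2/2}$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$ (Davidson and Szarek, 2001). Take $x=\sqrt{6kL}$. Apply a union bound over $k\le2s$ and the at most $m^k$ sets of size $k$. The relative deviation of the singular values is then at most $4\sqrt{kL/n}\le1/2$, which gives both claims.

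**Part 2.** The quantity $n(\ell_n^\star-\ell_\infty^\star)$ is a centered $\chi^2_{mn}$ variable. Its absolute value is at most $2\sqrt{mnL}+2L\le nm\lambda$, except with probability $2e^{-L}$.

**Part 3.** For a fixed network $\Gamma'$, the likelihood ratio $\exp\{-n(\ell_n(\Gamma')-\ell_n^\star)/2\}$ has mean one.

Consider networks whose entries are multiples of $(mn)^{-2}$, obtained by rounding numbers in $[-\sqrt K,\sqrt K]$ upward. Each entry has at most $(mn)^3$ possible values. Thus at most $e^{5aL}$ such networks have $a$ nonzero entries. By Markov's inequality, all of them satisfy
$$\ell_n(\Gamma')\ge\ell_n^\star-12aL/n,$$
except with probability $\sum_{a\ge1}e^{-aL}\le1/n$.

On the event of part 1, it suffices to treat a network $\Gamma\in\mathcal D$ that minimizes $\ell_n$ on its support. Its columns satisfy $\gamma^\top\hat\Sigma\gamma=1$, so $\|\gamma\|^2\le K$. Rounding its entries upward does not increase the logarithmic term. It increases the quadratic term by at most $K\cdot m(mn)^{-2}\cdot3\sqrt{Km}\le1/n$. Hence $\ell_n(\Gamma)\ge\ell_n^\star-13(m+|E(\Gamma)|)L/n$, and $C_0\ge26$ suffices. ∎

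## Appendix B. Proof of Lemma 12

Put $\theta=\varepsilon_1/(4(p+1)8^p)$, and note that $q\ge16/\theta$.

Given a set $U$ of coordinates, call a group *present* if at least half of its coordinates are in $U$. Call a type present if at least half of its groups are present. A site is *typical* if its group and its type are both present or both absent.

The *cells* of layer $k\ge1$ are its $q$-tuples in the links from layer $k-1$. The cells of layer $0$ are its $q$-tuples in the links to layer $1$. The cells partition the sites.

**Step 1: two properties of the random construction.** Fix the links, and fix a labeling of the groups as present or absent. Within each type, sites are assigned to groups without replacement, and each is typical with probability at least $1/2$.

Call a cell *deficient* if it has fewer than $q/4$ typical sites. By Hoeffding's inequality for sampling without replacement, any fixed $\lceil\theta m/q\rceil$ cells are all deficient with probability at most $e^{-\theta m/8}$. There are at most $4^{m/q}$ choices of labeling and cells. Hence, with probability $1-o(1)$, every $U$ leaves at most $\theta m/q$ cells deficient.

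Next, consider the hypergraph on the sites whose hyperedges are the links and the groups. Let $r\ge p$ be a constant, chosen in Step 4. Call a site *regular* if the hyperedges meeting its ball of radius $r$ have an acyclic incidence graph.

Exposing these hyperedges reveals $O_{q,r}(1)$ sites. Each is uniform among at least $N-O_{q,r}(1)$ candidates, and a cycle requires a repeated site. So a site is irregular with probability $O_{q,r}(1/N)$. For large $N$, Markov's inequality shows that at most $\theta m/q$ sites are irregular, with probability at least $0.99$.

Assume both properties from now on. For every $U$, at most $2\theta m/q$ cells are then *defective*, meaning that they are deficient or contain an irregular site.

Along any ordering of the coordinates, the types become present one at a time. By Lemma 10(2), we can choose an initial segment $U$ whose present types violate at least a fraction $\varepsilon_1$ of the chains.

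**Step 2: a product formula.** Put $P=W^\top\Pi_UW$ and $\bar P=I-P$. These projections are block diagonal over groups. The entry $P_{vv}$ is the fraction of coordinates of the group of $v$ that lie in $U$.

The conditional covariance of $Y$ given $X_U$ is
$$R=\sum_{j\ge0}\bar P(A\bar P)^j=\lim_{\tau\to\infty}(Q+\tau P)^{-1},\qquad \bar P/2\preceq R\preceq2\bar P.$$
By the Schur complement formula,
$$M:=W^\top\Theta_UW=Q-QRQ.$$
The series for $R$ and the identity $QR=\bar P-PAR$ give
$$R=\bar P+\bar PA\bar P+E_1,\qquad QR=\bar P-PA\bar P+E_2,\qquad\|E_1\|,\|E_2\|\le8t^2.\tag{7}$$

Fix a violated chain. For a site $v$ in layer $k-1$ and a site $w$ in layer $k$ of the same link, define
$$S_k(v,w)=\begin{cases}-(QR)_{vw},&k=1,\\ R_{vw},&1<k<p,\\ -(RQ)_{vw},&k=p.\end{cases}$$
Let $a_v=P_{vv}$ in the end layers and $a_v=\bar P_{vv}$ in the interior layers. Since the chain is violated, $a_v\ge1/2$ for typical $v$.

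If $v$ is regular, then $A_{vw}$ is the only nonzero entry of $A$ between the groups of $v$ and $w$. By (7),
$$S_k(v,w)=t\,a_va_wO_k(v,w)+e_{vw},\qquad\Big(\sum_we_{vw}^2\Big)^{1/2}\le8t^2.\tag{8}$$

Now let $v_0,\dots,v_p$ be typical regular sites in successive layers, with consecutive sites sharing a link. We claim that
$$\left|M_{v_0v_p}+\frac{\prod_{k=1}^pS_k(v_{k-1},v_k)}{\prod_{k=1}^{p-1}R_{v_kv_k}}\right|\le\zeta_r,\tag{9}$$
where $\zeta_r$ depends only on $p,q,r$ and tends to $0$ as $r\to\infty$.

Suppose first that the component of $v_0$ in the hypergraph is acyclic. Every off-diagonal nonzero entry of $Q+\tau P$ lies within a hyperedge. By the Gaussian Markov property, and letting $\tau\to\infty$, we get $R_{uw}R_{vv}=R_{uv}R_{vw}$ whenever $v$ separates $u$ from $w$ or equals one of them. Moreover,
$$M_{v_0v_p}=-\sum_{u,w}Q_{v_0u}R_{uw}Q_{wv_p},$$
where $u$ ranges over the first link of the path and $w$ over the last. Applying the separation identity at $v_1,\dots,v_{p-1}$ gives (9) with no error.

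In general, delete from $A$ all links that do not meet the ball of radius $r-1$ around $v_0$. By regularity, the component of $v_0$ becomes acyclic. For rows within distance $p$ of $v_0$, the deletion leaves unchanged all terms of the series for $R$ with $j\le(r-p)/2$. The other terms have a geometrically small sum. Since $R_{v_kv_k}\ge1/4$ both before and after the deletion, (9) follows.

**Step 3: many sites pass the dependence along.** We define *useful* sites in a violated chain, working backward. A site of layer $p$ is useful if it is typical and regular. A site of layer $k-1$ is useful if it is typical and regular, and its link to layer $k$ contains at least $q/8$ useful sites of that layer.

Call a cell *lost* if it has fewer than $q/8$ useful sites. Let $x_k$ and $y_k$ count the defective and the lost cells in layer $k$, summed over all violated chains. Then $y_p\le x_p$.

For $k<p$, a lost cell that is not defective has more than $q/8$ sites linked to lost cells of the next layer. Each such cell is linked to $q$ sites of layer $k$. Therefore $y_k\le x_k+8y_{k+1}$, and
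$$y_0\le8^p\cdot\frac{2\theta m}q=\frac{\varepsilon_1m}{2(p+1)q}.$$
The violated chains have at least $\varepsilon_1m/((p+1)q)$ cells in layer $0$, so at least half of these are not lost. Hence they have at least $\varepsilon_1m/(16(p+1))$ useful sites in layer $0$.

**Step 4: construction of $Z$.** For a useful site $v$ in layer $k-1$, (8) and Cauchy–Schwarz give
$$\sigma_v:=\sum_{w\text{ useful}}O_k(v,w)S_k(v,w)\ge\frac q8\cdot\frac t{4q}-8t^2=\frac t{64}=2^{-15}.$$
Give each useful site $v$ a weight as follows:

- $2^{-16}/\sigma_v$ in layer $0$;
- $2^{-16}R_{vv}/\sigma_v$ in an interior layer;
- $1$ in layer $p$.

All other sites have weight $0$. Every weight lies in $[0,1]$. Let $D_k$ be the diagonal matrix of weights in layer $k$.

For each violated chain, let the block of $Z$ with rows in layer $0$ and columns in layer $p$ be
$$-D_0O_1D_1O_2\cdots O_pD_p .$$
Set all other entries of $Z$ to zero. Then $\|Z\|\le1$. By regularity, each entry comes from at most one path, so it has magnitude at most $q^{-p/2}$.

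Expand $\langle Z,M\rangle$ over paths and insert (9). Sum successively over $v_p,v_{p-1},\dots,v_1$. The sum over $v_k$ produces $\sigma_{v_{k-1}}$. The weight of $v_{k-1}$ cancels this factor, together with the corresponding denominator in (9) when $k>1$, and leaves $2^{-16}$.

Each useful site of layer $0$ therefore contributes $2^{-16p}$ to the main term. The total error is at most $mq^p\cdot q^{-p/2}\zeta_r$. By Step 3,
$$\langle Z,M\rangle\ge2\varepsilon_2m-mq^{p/2}\zeta_r\ge\varepsilon_2m,$$
once $r$ is large enough in terms of $p$ and $q$. ∎
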